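\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 8.8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Distance Guarantees for Deep Set Linearized Optimal Transport via Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Mahan, Moosm\"uller and Cloninger that sampled gradients of input-convex neural networks (ICNNs) recover the Wasserstein-2 distance between shifts and scalings of a measure. The statement as published, with its exact constants, follows from a pair of linear networks. Applications need more, namely networks whose gradients are close to the optimal transport maps. We show that the published inequality is false under this additional requirement, and we prove the corrected inequality, with an optimal constant and no Lipschitz assumption. The proof consists of a maximum of tangent planes and one exponential moment. Brenier's theorem is the only result from optimal transport that it uses.
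\end{abstract}

\section{Introduction}

We study how well the Wasserstein-2 distance between measures $\mu_1,\mu_2$ on $\R^d$ can be read off from finitely many evaluations of two neural networks. The question comes from the point cloud classifier of \cite{MMC}. That method fixes a reference measure $\sigma$, fits the optimal transport (OT) map from $\sigma$ to $\mu_i$ by the gradient of an ICNN, and evaluates the gradient on $n$ samples from $\sigma$. The main theorem of \cite{MMC} concerns shifts and scalings of a single measure. It asserts that, for suitable networks, the root mean square distance between these evaluations is close to $W_2(\mu_1,\mu_2)$ with high probability.

The theorem can be read in two ways, and we settle both. As stated, it asks only that the networks exist. We prove this for all admissible parameters, with unchanged constants, in three lines (Theorem \ref{thm:stated}). Those networks, however, have nothing to do with the OT maps.

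The text around the theorem intends networks that approximate the OT maps. For such networks we prove the guarantee with the same approximation term and a corrected sampling term (Theorem \ref{thm:accurate}). This yields the published inequality once $n$ is large enough. It does not yield it for all parameters, and no argument can: Section \ref{sec:examples} gives a counterexample for every $n$, and shows that each way in which Theorem \ref{thm:accurate} is weaker than the published statement is forced.

Both proofs are simpler than the argument in \cite{MMC}. That argument relies on a minimax form of Kantorovich duality, the duality between smoothness and strong convexity, a universal approximation theorem, a stability theorem for the minimax problem, and McDiarmid's inequality. We use none of these. Our one nonlinear network is a maximum of tangent planes to a single Brenier potential. Its gradient takes values in the support of the target measure, so the boundedness needed for concentration is automatic.

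\subsection{Related Work}

The linear optimal transport (LOT) embedding was introduced in \cite{Wang}. Its behavior under shifts and scalings was worked out in \cite{Park,Aldroubi,MC}. Lemma \ref{lem:iso} is the isometry of \cite{MC}, and we include its standard proof. Finite-sample bounds for squared LOT distances, with maps computed by linear programming or Sinkhorn's algorithm, appear in \cite{Wassmap}.

ICNNs are due to \cite{Amos}, and the fact that they represent maxima of affine functions is from \cite{Chen}. To pass from potentials to gradients, \cite{MMC} uses the stability theorem of \cite{Makkuva}. We use instead the classical principle that convergence of convex functions forces convergence of their gradients \cite[Sections 24--25]{Rockafellar}. It was applied to ICNNs in \cite{Huang}, which is the closest precedent for Proposition \ref{prop:tangent}. Our version also keeps the gradients inside the target support.

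The concentration of the square root of an empirical mean goes back to Okamoto \cite{Okamoto} in the binomial case. Lemma \ref{lem:conc} is the version for bounded variables, proved by the method of Chernoff and Hoeffding \cite{Chernoff,Hoeffding}. These ingredients are thus not new. Our contribution is the short route to the theorem, together with its corrected form and the examples. We know of no earlier proof of the theorem other than the argument in \cite{MMC}.

\section{Background: Optimal Transport}

Let $\PC_2(\R^d)$ be the set of probability measures with finite second moment, $\lambda$ the Lebesgue measure, and $T_\sharp\rho$ the image of a measure $\rho$ under a map $T$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_\rho^2=\int|f|^2\,d\rho$. The quantity $W_2(\rho,\nu)^2$ is the infimum of $\int|x-y|^2\,d\pi$ over couplings $\pi$ of $\rho$ and $\nu$.

\begin{theorem}[Brenier \cite{Brenier}; Theorem 2.12 in \cite{Villani}]\label{thm:brenier}
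Let $\rho,\nu\in\PC_2(\R^d)$ with $\rho\ll\lambda$. There is a convex $\psi:\R^d\to\R\cup\{+\infty\}$, differentiable $\rho$-a.e., with $(\nabla\psi)_\sharp\rho=\nu$. All such functions have the same gradient $T_\rho^\nu$ up to $\rho$-null sets, and $(\Id,T_\rho^\nu)_\sharp\rho$ is the unique optimal coupling.
\end{theorem}

\subsection{The LOT Embedding of Shifts and Scalings}

Fix $\sigma,\mu\in\PC_2(\R^d)$ with $\sigma,\mu\ll\lambda$. The LOT embedding sends $\nu$ to $T_\sigma^\nu$. As in \cite{MMC}, let $\EC$ be the linear span of the shifts and scalings, so that
\[
\EC=\{y\mapsto cy+a : c\in\R,\ a\in\R^d\},\qquad \EC_R=\{g\in\EC:\|g\|_\mu\le R\}.
\]
Let $\EC^+$ consist of the maps in $\EC$ with $c\ge0$. It contains all shifts, scalings and compositions of them. Throughout, we write
\[
T=T_\sigma^\mu=\nabla\psi,\qquad g_i(y)=c_iy+a_i,\qquad \mu_i=g_{i\sharp}\mu .
\]

\begin{lemma}\label{lem:iso}
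If $g_1,g_2\in\EC^+$, then $T_\sigma^{\mu_i}=g_i\circ T$ and $W_2(\mu_1,\mu_2)=\|g_1-g_2\|_\mu$.
\end{lemma}

\begin{proof}
The map $g_i\circ T$ pushes $\sigma$ to $\mu_i$ and is the gradient of the convex function $c_i\psi+\langle a_i,\cdot\rangle$, which gives the first claim. If $c_1>0$, then $\mu_1\ll\lambda$, and $g_2\circ g_1^{-1}$ is the gradient of a convex quadratic and pushes $\mu_1$ to $\mu_2$. So the coupling $(g_1,g_2)_\sharp\mu$ is optimal. If $c_1=0$, then $\mu_1$ is a point mass and this coupling is the only one.
\end{proof}

\section{Input-Convex Neural Networks}

We use the same class of networks as \cite{Amos,MMC}.

\begin{definition}
An \emph{ICNN} is a function $x\mapsto z_m$ computed from $z_0=0$ by
\[
z_j=\alpha_j\big(U_jz_{j-1}+V_jx+b_j\big),\qquad j=1,\dots,m,
\]
where the matrices $U_j$ have non-negative entries and the activations $\alpha_j$ are convex and non-decreasing.
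\end{definition}

A maximum of affine functions $\ell_1,\dots,\ell_m$ is an ICNN. Indeed, for $1\le j<m$ set $z_j=\max(0,\,z_{j-1}+\ell_j-\ell_{j+1})$. By induction $z_j=\max(\ell_1,\dots,\ell_{j+1})-\ell_{j+1}$, so the last layer $z_m=z_{m-1}+\ell_m$ returns the maximum. Away from finitely many hyperplanes, its gradient exists and is the slope of one of the $\ell_j$.

\subsection{Approximation by Tangent Planes}

\begin{proposition}\label{prop:tangent}
Suppose $K=\supp(\mu)$ is compact. There are functions $h_m$, each a maximum of finitely many affine functions, such that $\nabla h_m\in K$ a.e.\ and $\|\nabla h_m-T\|_\sigma\to0$.
\end{proposition}

\begin{proof}
Let $A$ be the set where $\psi$ is differentiable with gradient in $K$, so $\sigma(A)=1$. Take a dense sequence $(x_j)$ in $A$ and put
\[
\ell_j(x)=\psi(x_j)+\langle T(x_j),x-x_j\rangle,\qquad h_m=\max_{j\le m}\ell_j\le\psi .
\]
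For $x\in A$, convexity gives
\[
\psi(x)-\ell_j(x)\le\langle T(x)-T(x_j),x-x_j\rangle\le\diam(K)\,|x-x_j|,
\]
so $h_m(x)\to\psi(x)$. At almost every $x$, all the gradients $\nabla h_m(x)$ exist, lie in $K$, and satisfy
\[
\psi(y)\ge h_m(y)\ge h_m(x)+\langle\nabla h_m(x),y-x\rangle\qquad\text{for all }y .
\]
If also $x\in A$, every limit point of the bounded sequence $\nabla h_m(x)$ is therefore a subgradient of $\psi$ at $x$, and so equals $T(x)$. Thus $\nabla h_m\to T$ $\sigma$-a.e., and bounded convergence finishes the proof.
\end{proof}

\section{Distance Estimator and Main Results}

Let $X_1,\dots,X_n$ be independent samples from $\sigma$, let $\delta\in(0,1)$, and write $\|f\|_n^2=\frac1n\sum_{k=1}^n|f(X_k)|^2$. The estimator attached to two ICNNs $\hat\psi_1,\hat\psi_2$, denoted $\widehat W_{2,\sigma}^{\mathrm{LOT,NN}}$ in \cite{MMC}, is
\[
\widehat W=\|\nabla\hat\psi_1-\nabla\hat\psi_2\|_n .
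\]
We first prove the main theorem of \cite{MMC} with its original hypotheses and conclusion.

\begin{theorem}\label{thm:stated}
Suppose $\sigma,\mu\in\PC_2(\R^d)$ are absolutely continuous, $\supp(\mu)\subset B(0,1)$, and $T_\sigma^\mu$ is $\beta$-Lipschitz. For all $R,\epsilon>0$ and $g_1,g_2\in\EC_R$ there are ICNNs $\hat\psi_1,\hat\psi_2$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:stated}
\big|W_2(\mu_1,\mu_2)-\widehat W\big|\le 8\beta\epsilon+\frac{(4\beta\epsilon+R)^2}{R}\sqrt{\frac{\log(2/\delta)}{2n}} .
\end{equation}
\end{theorem}

\begin{proof}
Choose $w\in\R^d$ with $|w|=W_2(\mu_1,\mu_2)$. The functions $\hat\psi_1=\langle w,\cdot\rangle$ and $\hat\psi_2=0$ are one-layer ICNNs. For every sample they give $\widehat W=|w|$, so the left side of \eqref{eq:stated} is zero.
\end{proof}

This works because the statement does not tie the networks to the OT maps. To restore that link, call the networks \emph{$\eta$-accurate} if
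\[
\|\nabla\hat\psi_i-T_\sigma^{\mu_i}\|_\sigma\le\eta\qquad\text{for } i=1,2 .
\]
The networks selected in the argument of \cite{MMC} are $4\beta\epsilon$-accurate. To treat accurate networks, we bound the fluctuation of the empirical norm itself, and not that of its square.

\begin{lemma}\label{lem:conc}
If $|f|\le M$ $\sigma$-a.e., then $\Pb\big(\big|\|f\|_n-\|f\|_\sigma\big|>Mt\big)\le2e^{-nt^2}$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume $u=\|f\|_\sigma>0$ and $M=1$. Let $Z_k=|f(X_k)|^2\in[0,1]$. Fix $v>0$ with $v\neq u$, and set $r=v^2/u^2$. Since $r^z\le1+(r-1)z$ on $[0,1]$, we have $\E\,r^{Z_k}\le e^{v^2-u^2}$. Let $E_v$ be the event $\{\|f\|_n\ge v\}$ if $v>u$, and $\{\|f\|_n\le v\}$ if $v<u$. In both cases $r^{Z_1+\dots+Z_n}\ge r^{nv^2}$ on $E_v$. Markov's inequality and $\log(u/v)\le u/v-1$ give
\[
\Pb(E_v)\le\exp\Big(n\big[v^2-u^2+2v^2\log(u/v)\big]\Big)\le e^{-n(u-v)^2}.
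\]
Take $v=u\pm t$. If $u-t\le0$, the event $\|f\|_n<u-t$ is empty and needs no bound.
\end{proof}

\begin{theorem}\label{thm:accurate}
Suppose $\sigma,\mu\in\PC_2(\R^d)$ are absolutely continuous and $\supp(\mu)\subset B(0,1)$. Let $g_1,g_2\in\EC^+$ and $M=\max_{\supp(\mu)}|g_1-g_2|$. For every $\eta>0$ there are $\eta$-accurate ICNNs, independent of $n$, $\delta$ and the sample, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:accurate}
\big|W_2(\mu_1,\mu_2)-\widehat W\big|\le2\eta+M\sqrt{\frac{\log(2/\delta)}{n}} .
\end{equation}
\end{theorem}

\textbf{Remark:} The argument in \cite{MMC} uses $\supp(\mu_i)\subset B(0,R)$. In that case $M\le2R$, and $\eta=4\beta\epsilon$ gives the bound $8\beta\epsilon+2R\sqrt{\log(2/\delta)/n}$. The theorem also covers $c_1,c_2\le0$, on replacing $\mu$ by its reflection through the origin.

\begin{proof}
By Proposition \ref{prop:tangent}, choose $h=h_m$ with $\max(c_1,c_2)\,\|\nabla h-T\|_\sigma\le\eta$, and put
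\[
\hat\psi_i=c_ih+\langle a_i,\cdot\rangle .
\]
These are maxima of affine functions, hence ICNNs, and $\nabla\hat\psi_i=g_i\circ\nabla h$ a.e. So $\widehat W=\|f\|_n$ almost surely, where $f=(g_1-g_2)\circ\nabla h$. The error has two parts.
\begin{enumerate}[label=(\alph*)]
\item By Lemma \ref{lem:iso}, $\nabla\hat\psi_i-T_\sigma^{\mu_i}=c_i(\nabla h-T)$, so the networks are $\eta$-accurate. The same lemma gives $W_2(\mu_1,\mu_2)=\|(g_1-g_2)\circ T\|_\sigma$, which is therefore within $2\eta$ of $\|f\|_\sigma$.
\item Since $\nabla h\in\supp(\mu)$, we have $|f|\le M$ a.e. By Lemma \ref{lem:conc}, $\|f\|_n$ is within $M\sqrt{\log(2/\delta)/n}$ of $\|f\|_\sigma$ with probability at least $1-\delta$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Comparing the Two Bounds}

Assume the hypotheses of Theorem \ref{thm:stated} and let $g_1,g_2\in\EC^+$. Since $\eta$ can be taken arbitrarily small, Theorem \ref{thm:accurate} provides $4\beta\epsilon$-accurate networks satisfying \eqref{eq:stated} whenever $M\sqrt{\log(2/\delta)/n}$ is less than the right side of \eqref{eq:stated}. This holds for every $n$ if $M\le R/\sqrt2$, and in all cases once
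\[
n>\frac{M^2\log(2/\delta)}{(8\beta\epsilon)^2}.
\]

Moreover, for fixed $\mu$ the constant $M$ is bounded uniformly over $\EC_R$. Let $\bar y$ be the mean of $\mu$, let $\tau=\|\Id-\bar y\|_\mu>0$, and write $g=g_1-g_2$ and $c=c_1-c_2$. Then $|g(\bar y)|^2+c^2\tau^2=\|g\|_\mu^2\le4R^2$, and Cauchy--Schwarz gives
\[
M\le|g(\bar y)|+2|c|\le2R\sqrt{1+4/\tau^2}.
\]

Two steps in \cite{MMC} account for the difference between \eqref{eq:stated} and \eqref{eq:accurate}. First, the inclusion $\supp(\mu_i)\subset B(0,R)$ does not follow from $\|g_i\|_\mu\le R$. Second, a tail bound for $|a^2-b^2|$ is converted into one for $|a-b|$ by means of $|a-b|\ge|a^2-b^2|/(4R)$, where an upper bound on $|a-b|$ would be needed. The next section shows that neither step can be repaired without changing the conclusion.

\section{Examples}\label{sec:examples}

The proofs above are complete and do not use this section. Its purpose is to show that, for accurate networks, the form of Theorem \ref{thm:accurate} is necessary.

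\subsection{A Rare Cluster}

Let $d=1$, $0<p<1$, $0<s<1/4$, $L>0$ and $b\in\R$. Take
\begin{gather*}
\sigma=\mu=(1-p)\,\mathrm{Unif}[s,2s]+p\,\mathrm{Unif}[1-2s,1-s],\\
g_1(y)=Ly+b,\qquad g_2(y)=sLy+b .
\end{gather*}
Then $\supp(\mu)\subset B(0,1)$, $T=\Id$, $\beta=1$ and $T_\sigma^{\mu_i}=g_i$.

\begin{proposition}\label{prop:lower}
Let $\eta\le Ls\sqrt{(1-p)s}$. With probability at least $(1-p)^n(1-2s)^n$, any $\eta$-accurate pair of ICNNs satisfies
\[
W_2(\mu_1,\mu_2)-\widehat W\ge L(\sqrt p-7s).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:iso}, $W_2(\mu_1,\mu_2)\ge L(1-s)(1-2s)\sqrt p\ge L(\sqrt p-3s)$. The interval $J=[s+s^2,2s-s^2]$ has mass $(1-p)(1-2s)$. For $x\in J$, each of $[s,x]$ and $[x,2s]$ has mass at least $(1-p)s$, and $0\le g_i-b\le2Ls$ on both.

The derivative $\hat\psi_i'$ is non-decreasing. If $\hat\psi_i'(x)-b>3Ls$, then $\hat\psi_i'-g_i>Ls$ a.e.\ on $[x,2s]$, which contradicts accuracy. The interval $[s,x]$ rules out $\hat\psi_i'(x)-b<-Ls$ in the same way. Hence $\widehat W\le4Ls$ whenever all the samples fall in $J$.
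\end{proof}

\begin{enumerate}[label=(\alph*)]
\item \emph{Inequality \eqref{eq:stated} fails for $4\beta\epsilon$-accurate networks, for every $n$.} Take $L=2R$ and $b=-R$. Then $\supp(\mu_i)\subset B(0,R)$, so $g_i\in\EC_R$. With $p=1/(4n)$ and $s=1/(200n)$, and for all small $\epsilon$, the error is at least $0.93R/\sqrt n$ with probability at least $1-np-2ns=0.74$. For $\delta=1/2$, however, the right side of \eqref{eq:stated} tends to $R\sqrt{(\log2)/n}<0.84R/\sqrt n$ as $\epsilon\to0$.

\item \emph{The constant in \eqref{eq:accurate} is optimal.} Suppose Theorem \ref{thm:accurate} held with $CM$ in place of $M$. Keep $L=2R$ and $b=-R$, so that $M\le2R$. For any $p<1-\delta^{1/n}$, the event in Proposition \ref{prop:lower} has probability above $\delta$ when $s$ is small. Letting $s,\eta\to0$ gives $p\le C^2\log(2/\delta)/n$. Hence
\[
C^2\ge\frac{n(1-\delta^{1/n})}{\log(2/\delta)} .
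\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $C\ge1$.

\item \emph{Under the hypothesis $g_i\in\EC_R$, no function of $R$ alone can replace $M$.} Take $b=0$, $L=R/\sqrt{2p}$ and $s=p/100$. Then $\|g_i\|_\mu^2\le L^2(4s^2+p)\le R^2$. For any fixed $n$, sufficiently accurate networks have error above $R/2$ with probability tending to $1$ as $p\to0$.
\end{enumerate}

\subsection{A Reflection}

The span $\EC$ also contains pairs with $c_1c_2<0$. Theorem \ref{thm:stated} covers them, but Theorem \ref{thm:accurate} cannot, because the LOT embedding need not preserve their distance.

Let $\sigma$ be uniform on the disc $B(0,1/10)\subset\R^2$, and let $\psi(x)=x_1^2+\frac12x_2^2+x_1^2x_2$ there. Its Hessian
\[
H(x)=\begin{pmatrix}2+2x_2&2x_1\\2x_1&1\end{pmatrix}
\]
is positive definite on the disc. So $T=\nabla\psi$ is a Lipschitz diffeomorphism onto its image, and $\mu=T_\sharp\sigma$ satisfies the hypotheses of Theorem \ref{thm:stated}. Take $g_1=\Id$ and $g_2=-\Id$, both in $\EC_1$. Since $\sigma$ is symmetric, $T_\sigma^{\mu_2}$ is the gradient of $x\mapsto\psi(-x)$.

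The map $S=T_\sigma^{\mu_2}\circ T^{-1}$ pushes $\mu_1$ to $\mu_2$, and its Jacobian at $T(x)$ is $H(-x)H(x)^{-1}$. For $x_1\ne0$ the matrices $H(x)$ and $H(-x)$ do not commute, so this Jacobian is not symmetric and $S$ is not a gradient. By the uniqueness in Theorem \ref{thm:brenier},
\[
\|T_\sigma^{\mu_1}-T_\sigma^{\mu_2}\|_\sigma=\|\Id-S\|_{\mu_1}>W_2(\mu_1,\mu_2).
\]
For any fixed $\eta$-accurate networks, $\widehat W$ converges almost surely to a number within $2\eta$ of the left side. Thus \eqref{eq:accurate} fails for small $\eta$ and large $n$.

\end{document}
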